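\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[parfill]{parskip}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}[lemma]{Proposition}
\newtheorem{corollary}[lemma]{Corollary}
\newtheorem{claim}[lemma]{Claim}
\newtheorem{fact}[lemma]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[lemma]{Definition}
\newtheorem{remark}[lemma]{Remark}

\newcommand{\eps}{\varepsilon}
\newcommand{\cC}{\mathcal C}
\newcommand{\cD}{\mathcal D}
\newcommand{\cH}{\mathcal H}
\newcommand{\cO}{\mathcal O}
\newcommand{\error}{\mathrm{error}}
\newcommand{\loss}{\mathrm{loss}}
\newcommand{\gloss}{\mathrm{loss}^{\mathrm{good}}}
\newcommand{\Bin}{\mathrm{Bin}}
\newcommand{\Ber}{\mathrm{Ber}}
\newcommand{\one}{\mathbf 1}
\newcommand{\Boost}{\textsc{Boost}}
\newcommand{\Call}{\textsc{Call}}

\title{Malicious noise at one rate, nasty noise at every rate}
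\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Blanc, Huang, Malkin and Servedio showed that an efficient distribution-independent learner with error $\eps$ under malicious noise of rate $\eta$ yields one with error about $\eps(1-\eta)+\eta$ under nasty noise of the \emph{same} rate. Write this error as $\Lambda\eta$, and suppose that it is below $1/2$. We show that the ratio $\Lambda$ carries over to other noise rates. Up to a factor arbitrarily close to $1$:
\begin{enumerate}
\item The same malicious-noise learner yields an efficient learner with error $\Lambda\zeta$ under nasty noise of \emph{every} rate $\zeta\le\eta$, and with error $\Lambda\zeta+\zeta^2$ for $\zeta>\eta$. So optimal error under malicious noise at one rate implies optimal error under nasty noise at all smaller rates.
\item For $\zeta\le\eta$ the output can be made \emph{deterministic}, with error $\max\{2,\Lambda\}\zeta$ and logarithmic dependence on the inverse failure probability. The case $\zeta=\eta$ answers a question of Blanc et al.
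\item For every $\Lambda>3/2$ and every $\zeta$, no black-box reduction of subexponential cost has error below $\min\{1/2,\Lambda\zeta\}$.
\end{enumerate}
At $\zeta=\eta$, our reduction also lowers the sample size from $O(n^4d^2\log(1/\delta)/\eps^6)$ to $O(nd\log(1/(\eps\delta))/\eps)$, where the given learner uses $n$ examples of $d$ bits each. The main ingredient is a boosting algorithm that controls the loss on the correctly labeled examples without knowing which examples these are.
\end{abstract}

\section{Introduction}

In PAC learning \cite{Val84}, a learner must approximate an unknown Boolean function from random labeled examples. Two classical models describe what happens when an adversary controls part of the data. Under \emph{malicious noise} \cite{Val85,KL93}, chance decides which examples the adversary may overwrite. Under \emph{nasty noise} \cite{BEK02}, the adversary inspects the sample and decides for itself.

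If running time is ignored, the best distribution-independent error is known in both models. For nondegenerate classes and deterministic hypotheses, it is $\eta/(1-\eta)$ under malicious noise of rate $\eta$ \cite{KL93} and $2\eta$ under nasty noise \cite{BEK02}. Randomized hypotheses lower the worst-case values to $\eta/(2(1-\eta))$ and $3\eta/2$ \cite{CDFSS99,Bla26}.

For efficient learners, the two models were connected by Blanc, Huang, Malkin and Servedio \cite{BHMS26}. Their main theorem starts from a distribution-independent learner over $\{0,1\}^d$ that uses $n$ examples and has error $\eps$ and failure probability $\delta$ under $\eta$-malicious noise. It produces a learner for $\eta$-nasty noise with
\begin{equation}\label{eq:bhms}
\text{error } 1.01\bigl(\eps(1-\eta)+\eta\bigr),\qquad
\text{failure probability } 1.01\delta,\qquad
O\!\left(\frac{n^4d^2\log(1/\delta)}{\eps^6}\right)\text{ examples}.
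\end{equation}
The new learner outputs a randomized hypothesis. They ask whether a deterministic hypothesis can achieve the same error and confidence with overhead $\mathrm{poly}(d,1/\eps,\log(1/\delta))$.

\noindent{\bf This paper: Changing the noise rate.}
The error in \eqref{eq:bhms} is $1.01\Lambda\eta$, where
\[
\Lambda:=1+\frac{\eps(1-\eta)}{\eta}.
\]
Thus $\Lambda$ is the error per unit of nasty noise. The optimal errors above correspond to $\Lambda=2$ for deterministic hypotheses and $\Lambda=3/2$ for randomized ones.

\begin{quote}
{\bf Question:} Given a malicious-noise learner for a single rate $\eta$, what error can be achieved efficiently under nasty noise of another rate $\zeta$? Can the ratio $\Lambda$ be preserved?
\end{quote}

The given learner need not improve when there is less noise, and it may fail completely when there is more. For $\zeta<\eta$, Blanc et al.\ combine their theorem with smooth boosting \cite{Ser03} and obtain error $O(\zeta/\eta)$. This bound does not reflect how accurate the given learner is. If that learner has the optimal deterministic error at one percent noise, then $\Lambda\zeta=2\zeta$, whereas $\zeta/\eta=100\zeta$.

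\subsection{Overview of results}

\noindent{\bf Every noise rate.}
Our main result is that the ratio can be preserved. In the informal statements, any constant greater than $1$ can replace $1.01$, provided that $0.004$ is reduced accordingly.

\begin{theorem}[One rate gives every rate, informal version of Theorem~\ref{thm:main}(a)]\label{thm:inf-main}
Suppose that $\cC$ is learnable under $\eta$-malicious noise with error $\eps$ and failure probability $0.004$, using $n$ examples and time $T$, and that $1.01\Lambda\eta\le1/2$. Then $\cC$ is learnable under $\zeta$-nasty noise with any failure probability $\delta$ and error
\[
\eps'=\begin{cases}1.01\,\Lambda\zeta&\text{if }\zeta\le\eta,\\ 1.01\,(\Lambda\zeta+\zeta^2)&\text{if }\zeta>\eta.\end{cases}
\]
The learner uses $m=O(nd\log(1/(\eps'\delta))/\eps')$ examples and time $\mathrm{poly}(m,T)$.
\end{theorem}

The condition $1.01\Lambda\eta\le1/2$ says that the error in \eqref{eq:bhms} is no worse than that of a fair coin. The term $\zeta^2$ can be dropped whenever one correctly labeled example is known in advance (Remark~\ref{rem:anchor}).

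\noindent{\bf Deterministic hypotheses.}
The only price of a deterministic output is the information-theoretic floor of $2\zeta$.

\begin{theorem}[Deterministic hypotheses, informal version of Theorem~\ref{thm:main}(b)]\label{thm:inf-det}
In the setting of Theorem~\ref{thm:inf-main} with $\zeta\le\eta$, a deterministic hypothesis of error $1.01\max\{2,\Lambda\}\zeta$ can be found with the same resources. This holds even if the given learner outputs randomized hypotheses.
\end{theorem}

At $\zeta=\eta$ we obtain the error and confidence of \eqref{eq:bhms} from $O(nd\log(1/(\eps\delta))/\eps)$ examples. We also answer the question about deterministic hypotheses affirmatively whenever that error is at most $1/2$ (Corollary~\ref{cor:same}). At $\zeta<\eta$ we find that optimal error at one malicious rate implies optimal error at every smaller nasty rate (Corollary~\ref{cor:opt}).

\noindent{\bf On the optimality of Theorem~\ref{thm:inf-main}.}
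Blanc \cite{Bla26} showed that the error in \eqref{eq:bhms} is essentially optimal when $\Lambda=3/2$. For larger $\Lambda$, an inefficient learner beats $\Lambda\zeta$, so any obstacle has to be computational. We exhibit one for black-box reductions, a class that includes both ours and that of \cite{BHMS26}.

\begin{theorem}[The ratio $\Lambda$ is optimal, informal version of Theorem~\ref{thm:lower}]\label{thm:inf-lower}
Fix constants $\eps,\eta,\zeta$ with $\Lambda>3/2$. No black-box reduction that uses $2^{o(d)}$ examples and calls to the given learner can guarantee an expected error smaller than $\min\{1/2,\Lambda\zeta\}$ by a constant.
\end{theorem}

\subsection{Related work}

The closest work is \cite{BHMS26}. We use its observation that deleting examples amounts to a change of distribution, and its device of cancelling contradictory examples. We do not use the general equivalence of adaptive and oblivious adversaries \cite{BV25}, which is the source of the factor $n^4d^2$ in \eqref{eq:bhms}. Blanc \cite{Bla26} achieves error $3\zeta/2$ with an oracle for empirical risk minimization, and Klivans, Stavropoulos, Tikhonov and Vasilyan \cite{KSTV26} achieve error $\zeta$ with such an oracle for a fixed distribution. That oracle must be optimal on arbitrarily noisy inputs. We assume a guarantee at one noise rate, and the guarantee may be far from optimal.

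Boosting with adversarial noise was studied by Servedio \cite{Ser03}, Gavinsky \cite{Gav03} and Feldman \cite{Fel10}, among others. From a weak learner tolerating rate $\eta$, Feldman's booster reaches error about $\zeta/(2\eta)$ on the \emph{corrupted} distribution. Even if padding is first used to raise the tolerated rate to about $1/(2\Lambda)$, this route bounds the error against the target only by $(\Lambda+1)\zeta$. That is weaker than \eqref{eq:bhms} at $\zeta=\eta$, and our analysis removes the extra $\zeta$.

Several of our tools are known. Capped exponential weights come from \cite{DW00,Ser03}. A moving threshold and a clipped vote appear in Holenstein's hard-core lemma \cite{Hol05}; see also \cite{BHK09}. Resampling a fixed data set and generalizing by counting follows \cite{BEHW87,Fre95}. Randomized rounding in the absence of heavy points is used in \cite{Bla26}, and rounding with a hash function and a table of exceptions is used in \cite{LMZ24}. Our lower bound uses the square rule of \cite{CDFSS99}.

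\subsection{Future work}

For $\zeta>\eta$ and no known labeled example, our upper and lower bounds differ by $\zeta^2$. Our learner is also told $\zeta$, and we do not know the best ratio when it is not. Finally, it would be interesting to replace Theorem~\ref{thm:inf-lower} by a lower bound against all efficient learners under a standard cryptographic assumption.

\section{Technical overview}

\subsection{Proof sketch for Theorem~\ref{thm:inf-main}}

Let $A$ be the given learner, take $\zeta\le\eta$, and put $a=\eps(1-\eta)$. Call an example \emph{good} if its label is correct and \emph{bad} otherwise. A corrupted sample of size $m$ has at most about $\zeta m$ bad examples. Hence any part of it of size $M=\zeta m/\eta$ has noise rate at most $\eta$, and $A$ can be run on that part. We aim for a hypothesis whose loss on \emph{all} the good examples is $aM$. Adding $\zeta m$ for the overwritten examples gives loss $\Lambda\zeta m$ on the clean sample.

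We assign the examples weights in $[0,1]$ of total at most $(1-\eta)M$. Before calling $A$, we pad the weights to total $M$. The unpadded good weight then fits inside the uncontaminated component of the input distribution. So the weighted loss on good examples is at most $aM$, wherever the bad examples lie.

The weight of an example grows with its cumulative loss minus a threshold $\theta$, and we raise $\theta$ whenever the total weight is too large. We track a potential that sums over the good examples only. The algorithm cannot compute this potential, but its changes can be bounded. Each of the $R$ rounds adds about $aM$ at most. Each unit increase of $\theta$ subtracts about $(1-2\eta)M$ at least, and this is at least $2aM$ exactly when $\Lambda\eta\le1/2$. The final potential is therefore at most about $aM(R-2\theta)$. The loss of a suitably clipped vote is at most the potential divided by $R-2\theta$, which gives $aM$.

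Once the coins of $A$ are fixed, the vote is described by the $Rn$ examples given to $A$. A counting argument then transfers the bound from the clean sample to the distribution.

\subsection{Proof sketch for Theorem~\ref{thm:inf-det}}

Randomized rounding is unreliable on points of large multiplicity, and such points cannot simply be memorized if they occur with both labels. We therefore begin by cancelling contradictory pairs. Each pair costs at most one mistake on a good example. It also removes exactly one bad example, so the booster may lower $M$ by $1/\eta$, which saves $a/\eta=\Lambda-1$ mistakes. Cancellation is thus free when $\Lambda\ge2$. Afterwards we can round the light points and memorize the heavy points on which rounding errs. This argument changes the noise rate, so it needs the booster even when $\zeta=\eta$.

\subsection{Proof sketch for Theorem~\ref{thm:inf-lower}}

We design a valid learner that reveals little. It predicts from label counts on frequent points and predicts $0$ elsewhere. It reveals the target only when the loss of this default on good examples is noticeably more than a fixed multiple of the number of bad examples. The multiple is just below $\Lambda-1$. The nasty adversary mixes true and false positive examples in exactly this proportion. A reduction cannot tell the two kinds apart, so it cannot assemble an input that makes the learner reveal the target.

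\section{Definitions and preliminaries}

\subsection{Learning}

Let $X=\{0,1\}^d$, and let $\cC$ be a class of functions $X\to\{0,1\}$. A \emph{hypothesis} is a function $h:X\to[0,1]$, where $h(x)$ is the probability of predicting $1$. It is \emph{deterministic} if its values lie in $\{0,1\}$. Its error is $\error_\cD(h,c)=\mathbb E_{x\sim\cD}|h(x)-c(x)|$. We write $\cD_c$ for the law of $(x,c(x))$ with $x\sim\cD$.

\begin{definition}[Noise models]
Fix $c\in\cC$ and a distribution $\cD$ on $X$.
\begin{itemize}
\item Under \emph{$\eta$-malicious noise}, examples are produced in order. Independently, each is a fresh draw from $\cD_c$ with probability $1-\eta$. Otherwise it is chosen by an adversary who knows the earlier examples.
\item Under \emph{$\eta$-Huber contamination}, the examples are i.i.d.\ from $(1-\eta)\cD_c+\eta\cO$, for an arbitrary distribution $\cO$ on labeled examples.
\item Under \emph{$\zeta$-nasty noise}, an adversary sees a clean sample $S^\circ\sim\cD_c^m$, selects $Z\subseteq[m]$, and rewrites the examples indexed by $Z$. The marginal law of $|Z|$ must be $\Bin(m,\zeta)$.
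\end{itemize}
An algorithm \emph{$(\eps,\delta)$-learns} $\cC$ in one of these models if, for every $c$, $\cD$ and adversary, its output has error at most $\eps$ with probability at least $1-\delta$. The learner's coins are independent of the data and of the adversary.
\end{definition}

A malicious adversary may draw its examples from $\cO$. Hence a learner for $\eta$-malicious noise is also one for $\eta$-Huber contamination, with the same parameters.

A learner \emph{runs in time $T$} if, on every input, it halts within $T$ steps and returns a program that computes $h(x)$ within $T$ steps.\footnote{If the program only samples a prediction, average it over $O((d+\log(1/\xi))/\xi^2)$ random strings drawn in advance, and count these among the learner's coins. By Hoeffding's inequality, with probability $1-\xi$ no value $h(x)$ changes by more than $\xi$.} Our algorithms receive the numerical parameters as inputs. We ignore the bit lengths of these parameters, and we allow sampling from explicitly given finite distributions.

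For a list $S=((x_i,y_i))_{i\in[N]}$, index $i$ is \emph{good} if $y_i=c(x_i)$ and \emph{bad} otherwise. We write
\[
\ell_i(h)=|h(x_i)-y_i|,\qquad \loss_S(h)=\sum_{i}\ell_i(h),\qquad \gloss_S(h)=\sum_{i\text{ good}}\ell_i(h).
\]
A \emph{contradictory pair} consists of two examples $(x,0)$ and $(x,1)$. Exactly one of them is bad.

\subsection{Tools from probability}

\begin{fact}[Chernoff and Hoeffding bounds]\label{fact:chernoff}
Let $V$ be a sum of independent random variables, let $\mu=\mathbb EV$, and let $t>0$. If the summands lie in $[0,1]$, then $\Pr[V\ge\mu+t]\le e^{-t^2/(2\mu+t)}$, and $\Pr[V\le(1-\beta)\mu]\le e^{-\beta^2\mu/2}$ for $\beta\in(0,1)$. If they lie in intervals of lengths $r_i$, then each of $\Pr[V\ge\mu+t]$ and $\Pr[V\le\mu-t]$ is at most $\exp(-2t^2/\sum_ir_i^2)$.
\end{fact}

If each event in a sequence has conditional probability at most $\pi$ given the past, then the number that occur is stochastically dominated by a binomial with parameter $\pi$. We use Fact~\ref{fact:chernoff} for such sequences too.

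\begin{fact}[Bellare and Rompel \cite{BR94}]\label{fact:BR}
Let $k\ge4$ be even, let $V$ be a sum of $k$-wise independent $[0,1]$-valued random variables, and let $\mu=\mathbb EV$. For every $t>0$,
\[
\Pr[|V-\mu|\ge t]\le 8\left(\frac{k\mu+k^2}{t^2}\right)^{k/2}.
\]
\end{fact}

\section{From one malicious rate to every nasty rate: Proof of Theorems~\ref{thm:inf-main} and~\ref{thm:inf-det}}

\begin{theorem}[Formal version of Theorems~\ref{thm:inf-main} and~\ref{thm:inf-det}]\label{thm:main}
Let $\eta,\zeta\in(0,1/2)$, $\eps,\tau\in(0,1]$ and $\delta_0,\delta\in(0,1/2]$. Suppose that $A$ $(\eps,\delta_0)$-learns $\cC$ under $\eta$-malicious noise, using $n$ examples and time $T$. Put
\[
\sigma=\delta_0+\zeta\cdot\one[\zeta>\eta],\qquad \Lambda^*=1+\frac{\eps(1-\eta)}{\eta}+\sigma,\qquad E=\Lambda^*\zeta,
\]
and assume that $(1+\tau)\Lambda^*\max\{\eta,\zeta\}\le1/2$. Then under $\zeta$-nasty noise:
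\begin{itemize}
\item[(a)] $\cC$ can be $((1+\tau)\Lambda^*\zeta,\ \delta)$-learned.
\item[(b)] $\cC$ can be $((1+\tau)\max\{2,\Lambda^*\}\zeta,\ \delta)$-learned with a deterministic hypothesis.
\end{itemize}
Both learners make $O(\tau^{-2}\log(1/(\tau E\delta)))$ calls to $A$, use
\[
m=O\!\left(\frac{nd\,\log(1/(\tau E\delta))}{\tau^4E}\right)
\]
examples, and run in time $\mathrm{poly}(m,T)$.
\end{theorem}

The informal statements follow by taking $\delta_0=0.004$ and $\tau=0.005$, since $\Lambda\ge1$ and $1.004\cdot1.005<1.01$. When the error claimed in Theorem~\ref{thm:inf-main} exceeds $1/2$, the constant hypothesis $1/2$ suffices.

\subsection{The ingredients}

We state four lemmas and deduce the theorem before proving them. The first absorbs the fluctuation in the number of corruptions.

\begin{lemma}[Slack in the noise rate]\label{lem:slack}
Suppose that $A$ $(\eps,\delta_0)$-learns $\cC$ under $\eta$-malicious noise from $n$ examples. Let $\gamma\in(0,1)$, $\lambda>0$, $\rho\ge\eta$ and $M_0$ satisfy $(1+\gamma)\rho\le1/2$ and $\rho M_0\ge6n\lambda/\gamma^2$. One can compute $\bar\eta\in[\eta,\eta+\gamma\rho]$ such that:
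\begin{itemize}
\item[(i)] a binomial random variable with mean $\eta M_0$ exceeds $\bar\eta M_0$ with probability at most $e^{-\lambda}$;
\item[(ii)] $A$ $(\eps,\delta_0+\gamma)$-learns $\cC$ under $\bar\eta$-Huber contamination.
\end{itemize}
\end{lemma}

The second lemma is the main step. Write $\mathrm{clip}(s)=\min\{1,\max\{0,s\}\}$.

\begin{lemma}[Boosting on the good examples]\label{lem:boost}
Suppose that $A$ $(\eps,\delta_1)$-learns $\cC$ under $\bar\eta$-Huber contamination, where $\bar\eta>0$. Fix $c\in\cC$, a real $M>0$, and a list $S$ of $N\ge1$ examples of which $B\le\bar\eta M$ are bad. Let $\gamma\in(0,0.01]$, reals $\pi,a$, and nonnegative integers $\theta_0,R$ satisfy
\begin{align}
&\delta_1+\one[M>N]\cdot B/N\le\pi\le0.9,\tag{B1}\\
&a\ge\eps(1-\bar\eta)+(\pi+\gamma)\bar\eta\quad\text{and}\quad(1+5\gamma)a+\bar\eta\le1/2,\tag{B2}\\
&N(1+\gamma)^{-\theta_0}\le aM\quad\text{and}\quad R\ge\gamma^{-2}+4\theta_0/\gamma.\tag{B3}
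\end{align}
The algorithm \Boost\ of Figure~\ref{fig:boost} calls $A$ at most $20R$ times. It either aborts or outputs
\begin{equation}\label{eq:vote}
F(x)=\mathrm{clip}\left(\frac{h_1(x)+\dots+h_R(x)-\theta}{R-2\theta}\right),
\end{equation}
where $h_1,\dots,h_R$ are the results of $R$ of the calls and $\theta\in[0,R/2)$ is an integer. With probability at least $1-2e^{-2\gamma^2R}$, it does not abort and $\gloss_S(F)\le(1+3\gamma)aM$.
\end{lemma}

\begin{lemma}[Rounding]\label{lem:round}
Let $\gamma,\delta'\in(0,1/2]$ and $U\ge1$. Let $S$ be a list of at most $m$ examples with no contradictory pair, and let $F$ satisfy $\loss_S(F)\le U$. There is an efficient randomized procedure that either aborts or outputs a deterministic hypothesis $H$, such that:
\begin{itemize}
\item[(i)] $H$ is determined by $F$, a table of $O(\gamma^{-2}\log(1/\delta'))$ labeled points, and a random seed whose law depends only on $d,m,\delta'$;
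\item[(ii)] with probability at least $1-\delta'$, the procedure does not abort and $\gloss_S(H)\le\gloss_S(F)+1+\gamma U$.
\end{itemize}
\end{lemma}

\begin{lemma}[Occam's razor]\label{lem:occam}
Let $\cH$ be a finite set of hypotheses chosen independently of $S^\circ\sim\cD_c^m$. Let $\tau\in(0,1]$ and $\lambda>0$, and suppose that $E'm\ge32(\ln|\cH|+\lambda)/\tau^2$. With probability at least $1-e^{-\lambda}$, every $h\in\cH$ with $\loss_{S^\circ}(h)\le(1+\tau/2)E'm$ has $\error_\cD(h,c)\le(1+\tau)E'$.
\end{lemma}

\subsection{Proof of Theorem~\ref{thm:main}}

\noindent{\bf Parameters.} For a sufficiently large absolute constant $C$, set
\begin{gather*}
\gamma=\frac{\tau}{100},\qquad \lambda=\ln\frac8\delta,\qquad \rho=\Lambda^*\eta,\qquad \pi=\sigma+2\gamma,\qquad a=\rho-\eta+4\gamma\rho,\\
\theta_0=\left\lceil\log_{1+\gamma}\frac1{\gamma^2E}\right\rceil,\qquad
R=\left\lceil\frac{\lambda}{\gamma^2}+\frac{4\theta_0}{\gamma}\right\rceil,\qquad
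m=\left\lceil\frac{CRnd}{\gamma^2E}\right\rceil,\qquad M_0=\frac{\zeta m}{\eta}.
\end{gather*}
Then $R=O(\tau^{-2}\log(1/(\tau E\delta)))$, so $m$ and the number of calls are as claimed. Note that $\eta M_0=\zeta m$ and $\rho M_0=Em$. Take $\bar\eta$ from Lemma~\ref{lem:slack} and put $b=\bar\eta M_0$. Since $\zeta\le E$ and $(1+\tau)E\le1/2$, we have
\begin{equation}\label{eq:basic}
a+\bar\eta\le(1+5\gamma)\rho,\qquad
\frac bm\le\zeta+\gamma E\le\frac{1+\gamma}{2(1+\tau)}\le\frac{1-\gamma}2 .
\end{equation}

\noindent{\bf The learners.} For (a), let $S$ be the received sample and let $p=0$. For (b), delete contradictory pairs from the received sample until none remains; let $S$ be the result and $p$ the number of deleted pairs. In both cases $S$ has $N=m-2p$ examples. Run \Boost\ on $S$ with
\[
M=\max\{M_0-p/\bar\eta,\ \gamma M_0\}\le M_0
\]
to obtain $F$. For (a), output $F$. For (b), apply Lemma~\ref{lem:round} with $U=2Em$ and $\delta'=\delta/8$, and output $H$. If $S$ is empty or a subroutine aborts, output the constant $0$. The running time is $\mathrm{poly}(m,T)$.

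\noindent{\bf The conditions of Lemma~\ref{lem:boost}.}
With probability at least $1-\delta/8$, we have $|Z|\le b$. Fix a clean sample and a corruption for which this holds. Each deleted pair contains one bad example. Hence $p\le b$, and $S$ has $B\le b-p\le\bar\eta M$ bad examples. By \eqref{eq:basic}, $N\ge m-2b\ge\gamma m>0$. We take $\delta_1=\delta_0+\gamma$.

For (B1), suppose first that $\zeta\le\eta$. Then $M_0\le m$. Since $\bar\eta\le1/2$, both $M_0-p/\bar\eta$ and $\gamma M_0$ are at most $N$. So $M\le N$ and $\delta_1\le\pi\le0.52$. Now suppose that $\zeta>\eta$. Since $b\le m/2$,
\[
\frac BN\le\frac{b-p}{m-2p}\le\frac bm\le\zeta+\gamma,
\]
so $\delta_1+B/N\le\pi$. Also $\zeta(1+\zeta)\le E\le1/2$, so $\zeta<0.37$ and $\pi\le0.9$.

For (B2), use $\rho-\eta=\eps(1-\eta)+\sigma\eta$ and $\pi+\gamma\le1$ to get
\[
\eps(1-\bar\eta)+(\pi+\gamma)\bar\eta\le\eps(1-\eta)+(\sigma+3\gamma)\eta+\gamma\rho\le a.
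\]
Moreover, $(1+5\gamma)a+\bar\eta\le(1+5\gamma)^2\rho\le(1+\tau)\rho\le1/2$.

For (B3), we have $aM\ge4\gamma\rho\cdot\gamma M_0\ge\gamma^2Em\ge N(1+\gamma)^{-\theta_0}$. The bound on $R$ holds because $\lambda\ge1$.

Therefore, except with probability $2e^{-2\lambda}\le\delta/8$, \Boost\ outputs $F$ with $\gloss_S(F)\le(1+3\gamma)aM$. Assume that it does.

\noindent{\bf Loss on the clean sample.}
Every example of $S^\circ$ was overwritten, or is the good member of a deleted pair, or is a good example of $S$. Thus every hypothesis $h$ satisfies
\begin{equation}\label{eq:clean}
\loss_{S^\circ}(h)\le\gloss_S(h)+p+b.
\end{equation}
For (a), put $E'=E$. By \eqref{eq:basic} and \eqref{eq:clean},
\[
\loss_{S^\circ}(F)\le(1+3\gamma)(a+\bar\eta)M_0\le(1+9\gamma)E'm.
\]

For (b), put $E'=\max\{2,\Lambda^*\}\zeta$, so that $E'm=\max\{2\eta,\rho\}M_0$. We have $\loss_S(F)\le(1+3\gamma)aM+\bar\eta M\le2Em$, so Lemma~\ref{lem:round} applies. Since $\gamma Em\ge1$, except with probability $\delta/8$ it gives
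\[
\gloss_S(H)\le(1+3\gamma)aM+3\gamma Em.
\]
The expression $a(M_0-p/\bar\eta)+p$ is affine in $p\in[0,\bar\eta M_0]$, with endpoint values $aM_0$ and $\bar\eta M_0$. Since $M\le(M_0-p/\bar\eta)+\gamma M_0$, it follows that
\[
aM+p\le(1+\gamma)\max\{a,\bar\eta\}M_0 .
\]
By \eqref{eq:basic} and $2\bar\eta\le2\eta+2\gamma\rho$, we also have $\max\{a,\bar\eta\}+\bar\eta\le(1+5\gamma)\max\{2\eta,\rho\}$. Now \eqref{eq:clean} yields
\[
\loss_{S^\circ}(H)\le(1+3\gamma)(1+\gamma)(1+5\gamma)E'm+3\gamma Em\le(1+13\gamma)E'm.
\]
In both parts, the output has loss at most $(1+\tau/2)E'm$ on $S^\circ$.

\noindent{\bf Generalization.}
We now return to the whole experiment, without conditioning on the sample. Draw in advance the coin strings for the $20R$ possible executions of $A$, together with the rounding seed, and call this data $\omega$. It is independent of $S^\circ$. Given $\omega$, the output of a run that does not abort is determined by
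\begin{itemize}
\item which $R$ executions supply $h_1,\dots,h_R$, and the $Rn$ labeled examples given to them;
\item the integer $\theta$; and
\item in part (b), a table of $O(\lambda/\gamma^2)=O(R)$ labeled points.
\end{itemize}
Let $\cH_\omega$ be the set of hypotheses obtained from all possible values of these items, with examples ranging over all of $X\times\{0,1\}$. This set depends only on $\omega$, and $\ln|\cH_\omega|=O(Rnd)$. For large enough $C$, Lemma~\ref{lem:occam} applies to $\cH_\omega$ with failure probability $\delta/8$. Outside the four failure events, whose total probability is at most $\delta/2$, the output has error at most $(1+\tau)E'$.\qed

\subsection{Proofs of Lemmas~\ref{lem:slack} and~\ref{lem:occam}}

\begin{proof}[Proof of Lemma~\ref{lem:slack}]
The function $g(\Delta)=\Delta^2/(2\eta+\Delta)$ increases from $0$ to infinity on $[0,\infty)$. Choose $\Delta$ with $\lambda\le M_0g(\Delta)\le2\lambda$, and let $\bar\eta=\eta+\Delta$. Since $M_0g(\gamma\rho)\ge\gamma^2\rho M_0/3\ge2\lambda$, we have $\Delta\le\gamma\rho$, and hence $\bar\eta\le1/2$. Part (i) is Fact~\ref{fact:chernoff} with $t=\Delta M_0$.

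For (ii), bound relative entropy by $\chi^2$-divergence:
\[
\mathrm{KL}\bigl(\Ber(\eta)\,\|\,\Ber(\bar\eta)\bigr)\le\frac{\Delta^2}{\bar\eta(1-\bar\eta)}\le4g(\Delta)\le\frac{8\lambda}{M_0}.
\]
By Pinsker's inequality, $\Ber(\eta)^n$ and $\Ber(\bar\eta)^n$ are at total variation distance at most $\sqrt{4n\lambda/M_0}\le\gamma$. For fixed $\cD_c$ and $\cO$, the contaminated samples at the two rates are produced from these bit strings by the same randomized map. So the failure probabilities of $A$ differ by at most $\gamma$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:occam}]
If $h$ has error above $(1+\tau)E'$, then $\loss_{S^\circ}(h)$ has mean $\mu>(1+\tau)E'm$, and $(1+\tau/2)E'm\le(1-\tau/4)\mu$. By Fact~\ref{fact:chernoff}, the loss is this small with probability at most $e^{-\tau^2E'm/32}$. Take a union bound over $\cH$.
\end{proof}

\subsection{Applications of Theorem~\ref{thm:main}}

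To improve \eqref{eq:bhms} for every $\delta$, we also need to treat learners whose failure probability is a large constant. For these, one call to $A$ is enough.

\begin{proposition}[A single call]\label{prop:single}
Suppose that $A$ $(\eps,\delta_0)$-learns $\cC$ under $\eta$-malicious noise from $n$ examples. Let $\rho=\Lambda\eta$ and $\tau\in(0,1]$, with $(1+\tau)\rho\le1/2$. For some $m=O(n(d+\log(1/\tau))/(\tau^2\rho))$, running $A$ on $n$ independent uniform draws from a received sample of size $m$ $((1+\tau)\rho,\delta_0+\tau)$-learns $\cC$ under $\eta$-nasty noise.
\end{proposition}

\begin{proof}
Apply Lemma~\ref{lem:slack} with $M_0=m$, $\gamma=\tau/3$ and $\lambda=\ln(1/\gamma)$. Except with probability $\gamma$, we have $|Z|\le\bar\eta m$. In that case choose weights $w_i\in[0,1]$ that vanish on $Z$ and sum to $(1-\bar\eta)m$. The uniform distribution on the received sample is an $\bar\eta$-Huber contamination of the distribution proportional to $w$. So, except with probability $\delta_0+\gamma$, the output $h$ satisfies $\sum_iw_i\ell_i(h)\le\eps(1-\bar\eta)m$, and then
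\[
\loss_{S^\circ}(h)\le\sum_iw_i\ell_i(h)+\sum_i(1-w_i)\le\bigl(\eps(1-\bar\eta)+\bar\eta\bigr)m\le(1+\gamma)\rho m .
\]
With its coins fixed, $A$ has at most $2^{n(d+1)}$ outputs. Lemma~\ref{lem:occam} with $E'=\rho$ finishes the proof, at the cost of a further failure probability $\gamma$.
\end{proof}

\begin{corollary}[The same noise rate]\label{cor:same}
Suppose that $A$ $(\eps,\delta)$-learns $\cC$ under $\eta$-malicious noise from $n$ examples in time $T$. Let $\rho=\eps(1-\eta)+\eta$, and assume that $1.01\rho\le1/2$. Then $\cC$ can be $(1.01\rho,1.01\delta)$-learned under $\eta$-nasty noise from $m=O(nd\log(1/(\rho\delta))/\rho)$ examples in time $\mathrm{poly}(m,T)$. If $A$ outputs deterministic hypotheses and $\eps\ge\eta/(1-\eta)$, then the new learner can be taken to output deterministic hypotheses too.
\end{corollary}

Here $\rho\ge\eps$. The condition $\eps\ge\eta/(1-\eta)$ is the Kearns--Li lower bound for deterministic hypotheses \cite{KL93}, so it excludes only degenerate cases.

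\begin{proof}
If $\delta\le0.004$, apply Theorem~\ref{thm:main} with $\zeta=\eta$, $\delta_0=\delta$ and $\tau=0.005$. For the last assertion use part (b), noting that $\Lambda\ge2$. If $\delta>0.004$, apply Proposition~\ref{prop:single} with $\tau=0.00004$; its output is a hypothesis returned by $A$.
\end{proof}

\begin{corollary}[Optimal error at one rate gives optimal error at smaller rates]\label{cor:opt}
Let $\alpha\in\{1/2,1\}$, and fix a constant $0<\eta<1/(2+2\alpha)$. Suppose that for every constant $\tau>0$, $\cC$ can be $((\alpha+\tau)\eta/(1-\eta),\tau)$-learned in time $\mathrm{poly}(d)$ under $\eta$-malicious noise. Then for every constant $\tau>0$ and all $\zeta\le\eta$, $\cC$ can be $((1+\alpha+\tau)\zeta,\delta)$-learned in time $\mathrm{poly}(d,1/\zeta,\log(1/\delta))$ under $\zeta$-nasty noise. If $\alpha=1$, the hypothesis is deterministic.
\end{corollary}

\begin{proof}
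Use the assumption and Theorem~\ref{thm:main} with a sufficiently small constant $\tau'$ in place of $\tau$. Then $\Lambda^*=1+\alpha+2\tau'$, the condition $(1+\tau')\Lambda^*\eta\le1/2$ holds, and $(1+\tau')\Lambda^*\le1+\alpha+\tau$.
\end{proof}

\section{Boosting on the good examples: Proof of Lemma~\ref{lem:boost}}

The algorithm is given in Figure~\ref{fig:boost}. It uses the weight function
\[
\psi(s)=\min\{1,(1+\gamma)^{\lfloor s\rfloor}\}.
\]

\begin{figure}[ht]
\centering
\fbox{\begin{minipage}{0.94\linewidth}
$\Call(u)$, for $u\in[0,1]^N$ with $\sum_iu_i\le(1-\bar\eta)M$:
\begin{enumerate}
\item {\bf Pad.} If $M\le N$, choose $v$ with $u_i\le v_i\le1$ for all $i$ and $\sum_iv_i=M$. If $M>N$, choose $j\in[N]$ uniformly, and form $v$ from $u$ by adding $M-\sum_iu_i$ to coordinate $j$.
\item {\bf Learn.} Draw $n$ independent examples from $S$, taking index $i$ with probability $v_i/M$. Return the output of $A$ on them, using fresh coins.
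\end{enumerate}
\medskip
$\Boost(S,M)$:
\begin{enumerate}
\item {\bf Initialize.} Set $\theta=\theta_0$, and set $L_i=0$ for all $i\in[N]$.
\item {\bf Generate hypotheses.} For $t=1,\dots,R$:
\begin{enumerate}
\item While $\sum_i\psi(L_i-\theta)>(1-\bar\eta)M$, increase $\theta$ by $1$.
\item Set $u_i=\psi(L_i-\theta)$. Repeat $\Call(u)$ until it returns $h$ with
\[
\textstyle\sum_iu_i\ell_i(h)\le\bigl(\eps(1-\bar\eta)+\bar\eta\bigr)M.
\]
\emph{Accept} this call and set $h_t=h$.
\item Add $\ell_i(h_t)$ to $L_i$ for every $i$.
\end{enumerate}
\item {\bf Combine hypotheses.} Output $F$ as in \eqref{eq:vote}.
\end{enumerate}
Abort if more than $20R$ calls are needed, or if $\theta$ reaches $R/2$.
\end{minipage}}
\caption{The boosting algorithm and its subroutine for calling $A$.}
\label{fig:boost}
\end{figure}

\subsection{The effect of padding}

Say that $\Call(u)$ \emph{succeeds} if its output $h$ satisfies $\sum_{i\text{ good}}u_i\ell_i(h)\le\eps(1-\bar\eta)M$.

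\begin{claim}\label{claim:call}
For every admissible $u$, $\Call(u)$ succeeds with probability at least $1-\pi$.
\end{claim}

\begin{proof}
If $M>N$, the index $j$ is bad with probability $B/N$. By (B1), it suffices to prove a failure probability of at most $\delta_1$ for each $v$ that arises otherwise. Such a $v$ has $v_i\le1$ at every bad index. Hence
\[
\sum_{i\text{ good}}u_i\le(1-\bar\eta)M\le M-B\le\sum_{i\text{ good}}v_i .
\]
So there are numbers $w_i\in[u_i,v_i]$, for good $i$, that sum to exactly $(1-\bar\eta)M$. Set $w_i=0$ for bad $i$.

Let $\cD'$ choose $x_i$ with probability $w_i/((1-\bar\eta)M)$, and let $\cO$ choose $(x_i,y_i)$ with probability $(v_i-w_i)/(\bar\eta M)$. The input to $A$ is i.i.d.\ from $(1-\bar\eta)\cD'_c+\bar\eta\cO$. Since $A$ is distribution-independent, with probability at least $1-\delta_1$ we have $\error_{\cD'}(h,c)\le\eps$, that is, $\sum_iw_i\ell_i(h)\le\eps(1-\bar\eta)M$. This implies success because $u_i\le w_i$ at good indices.
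\end{proof}

\begin{remark}[A known labeled example]\label{rem:anchor}
Suppose that a pair $(x_0,c(x_0))$ is known in advance, as happens when all concepts in $\cC$ agree at a known point. When $M>N$, the padding can then be placed on this example. The term $B/N$ disappears from Claim~\ref{claim:call} and from (B1). The proof of Theorem~\ref{thm:main} then goes through with $\sigma=\delta_0$ for all $\zeta$.
\end{remark}

\subsection{The accepted hypotheses}

We analyze \Boost\ with the two abort rules removed, and show that with high probability neither would have been triggered. Let $u^{(t)}$ be the weight vector in round $t$, and put $G_t=\sum_{i\text{ good}}u^{(t)}_i\ell_i(h_t)$.

\begin{claim}\label{claim:rounds}
With probability at least $1-2e^{-2\gamma^2R}$, at most $20R$ calls are made and $\sum_tG_t\le aMR$.
\end{claim}

\begin{proof}
The bad indices have total weight at most $\bar\eta M$, so every successful call is accepted. Given the past, each call is therefore accepted with probability at least $0.1$. More than $20R$ calls are needed with probability at most $\Pr[\Bin(20R,0.1)<R]\le e^{-R/4}\le e^{-2\gamma^2R}$.

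Condition on the history before round $t$. The calls in that round are i.i.d., so the accepted call is successful with probability
\[
\frac{\Pr[\text{a call succeeds}]}{\Pr[\text{a call is accepted}]}\ge1-\pi .
\]
By Hoeffding's inequality, except with probability $e^{-2\gamma^2R}$, at most $(\pi+\gamma)R$ rounds accept an unsuccessful call. In those rounds the acceptance test gives $G_t\le(\eps(1-\bar\eta)+\bar\eta)M$. In all other rounds $G_t\le\eps(1-\bar\eta)M$. Summing and using (B2) proves the claim.
\end{proof}

\subsection{The potential}

Assume from now on that the event of Claim~\ref{claim:rounds} holds. Define
\[
\phi(s)=\int_{-\infty}^s\psi(z)\,dz,\qquad \Phi=\sum_{i\text{ good}}\phi(L_i-\theta).
\]
The function $\psi$ is nondecreasing, equals $1$ on $[0,\infty)$, and satisfies $\psi(s+1)\le(1+\gamma)\psi(s)$. Hence, for all real $s$ and all $r\in[0,1]$,
\begin{equation}\label{eq:phi}
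\phi(s+r)\le\phi(s)+(1+\gamma)r\psi(s),\qquad
\phi(s-1)\le\phi(s)-\frac{\psi(s)}{1+\gamma},\qquad
\phi(s)\ge\max\{s,0\}.
\end{equation}

\emph{Initial value.} We have $\phi(-\theta_0)=\sum_{j>\theta_0}(1+\gamma)^{-j}=(1+\gamma)^{-\theta_0}/\gamma$. By (B3), initially $\Phi\le aM/\gamma$.

\emph{Updating the losses.} By \eqref{eq:phi}, step 2(c) of round $t$ increases $\Phi$ by at most $(1+\gamma)G_t$. The total increase is at most $(1+\gamma)aMR$.

\emph{Raising the threshold.} Just before an increase of $\theta$, the total weight exceeds $(1-\bar\eta)M$, and the bad indices carry at most $\bar\eta M$ of it. By \eqref{eq:phi} and (B2), the increase lowers $\Phi$ by at least
\[
\frac{(1-2\bar\eta)M}{1+\gamma}\ge\frac{2(1+5\gamma)aM}{1+\gamma}\ge2(1+3\gamma)aM .
\]

By (B3), $1/\gamma+2(1+3\gamma)\theta_0\le\gamma R$. So at the end of the algorithm,
\begin{align}
\Phi&\le aM\Bigl(\frac1\gamma+(1+\gamma)R-2(1+3\gamma)(\theta-\theta_0)\Bigr)\notag\\
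&\le aM\bigl((1+2\gamma)R-2(1+3\gamma)\theta\bigr)
\;<\;(1+3\gamma)aM\,(R-2\theta).\label{eq:final}
\end{align}
Since $\Phi\ge0$, the final threshold is below $R/2$. The threshold never decreases, so the second abort rule is never triggered.

Finally, $L_i$ equals $\sum_th_t(x_i)$ if $y_i=0$, and equals $R-\sum_th_t(x_i)$ if $y_i=1$. Using $1-\mathrm{clip}(s)=\mathrm{clip}(1-s)$, in both cases we get
\[
\ell_i(F)=\mathrm{clip}\left(\frac{L_i-\theta}{R-2\theta}\right)\le\frac{\phi(L_i-\theta)}{R-2\theta}.
\]
Summing over good $i$ and applying \eqref{eq:final} gives $\gloss_S(F)\le(1+3\gamma)aM$.\qed

\section{Rounding to a deterministic hypothesis: Proof of Lemma~\ref{lem:round}}

\noindent{\bf The procedure.}
Let $k$ be the least even integer with $k\ge\log_2(16/\delta')$. Put $K=12k/\gamma^2$ and $s=U/K$. Since $S$ has no contradictory pair, each point $x$ occurring in $S$ has a single label $y_x$. Call $x$ \emph{heavy} if it occurs more than $s$ times, and \emph{light} otherwise.

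Let $Q$ be the least power of two with $Q\ge\max\{2^d,m\}$. Embed $X$ in the field $\mathbb F_Q$, and identify field elements with $\{0,1/Q,\dots,1-1/Q\}$. The seed is a uniformly random polynomial $r$ of degree less than $k$ over $\mathbb F_Q$. Its values $r(x)$ are uniform and $k$-wise independent. Set $H_0(x)=\one[r(x)<F(x)]$.

The table consists of the pairs $(x,y_x)$ for which $x$ is heavy and $H_0(x)\ne y_x$. Abort if it has more than $3K$ entries. Otherwise, let $H$ follow the table where it is defined and equal $H_0$ elsewhere. This gives (i).

\noindent{\bf The analysis.}
For $x$ occurring in $S$, let $Y_x=\one[H_0(x)\ne y_x]$, and let $g_x$ be the number of good indices with $x_i=x$. We have $\mathbb EY_x\le|F(x)-y_x|+1/m$. Consider
\[
V_1=\sum_{x\text{ light}}\frac{g_x}{s}\,Y_x,\qquad V_2=\sum_{x\text{ heavy}}Y_x .
\]
The table has $V_2$ entries. Since $H$ agrees with $S$ on all heavy points, $\gloss_S(H)=sV_1$. Moreover, $\mathbb E[sV_1]\le\gloss_S(F)+1$.

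In each sum, the coefficient of $Y_x$ is at most $1$, and it is also at most the multiplicity of $x$ divided by $s$. So $V_1$ and $V_2$ are sums of $k$-wise independent $[0,1]$-valued variables, each with mean at most $(U+1)/s\le2K$. By Fact~\ref{fact:BR}, each exceeds its mean by $\gamma K$ with probability at most
\[
8\left(\frac{2kK+k^2}{\gamma^2K^2}\right)^{k/2}\le8\left(\frac{3k}{\gamma^2K}\right)^{k/2}=8\cdot2^{-k}\le\frac{\delta'}2 .
\]
If neither does, then $V_2\le3K$ and $sV_1\le\gloss_S(F)+1+\gamma U$. This gives (ii).\qed

\section{Optimality of the ratio: Proof of Theorem~\ref{thm:inf-lower}}

A \emph{black-box reduction} is a randomized algorithm that receives the numerical parameters, a corrupted sample, and an independent test point $x_0\sim\cD$. It may run the given learner on inputs of its choice and inspect the entire truth table of each returned hypothesis. It then predicts $c(x_0)$. It has no other access to $\cC$, and it must work for every class and every valid learner. Its \emph{cost} is the worst-case number of examples plus calls; all other computation is free. Its \emph{expected error} is the probability that the prediction is wrong.

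\begin{theorem}[Formal version of Theorem~\ref{thm:inf-lower}]\label{thm:lower}
Fix constants $\eta,\zeta\in(0,1/2)$, $\eps\in(0,1)$ and $\Lambda'$ with $3/2\le\Lambda'<\Lambda$. There are $n=O(d^2)$ and, for each $f:X\to\{0,1\}$, a learner $A_f$ using $n$ examples, such that:
\begin{itemize}
\item[(1)] $A_f$ $(\eps,2^{-\Omega(d)})$-learns the class $\{f\}$ under $\eta$-malicious noise. If $\Lambda'\ge2$, its hypotheses are deterministic.
\item[(2)] For every black-box reduction of cost $2^{o(d)}$, there are $f$, $\cD$ and a $\zeta$-nasty adversary for which the reduction, given $A_f$, has expected error at least $\min\{1/2,\Lambda'\zeta\}-o(1)$.
\end{itemize}
\end{theorem}

\subsection{The learner $A_f$}

Put $\alpha=\Lambda'-1\ge1/2$ and $\xi=(\Lambda-\Lambda')\eta/2$, so that $\eps(1-\eta)-\alpha\eta=2\xi$. Let $n=Cd^2$ for a sufficiently large constant $C$.

For a list $S$ of $n$ examples, let $n_y(x)$ be the number of occurrences of $(x,y)$. Call $x$ \emph{frequent} if $n_0(x)+n_1(x)>n/d$. The \emph{default hypothesis} is
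\[
g_S(x)=\begin{cases}\dfrac{n_1(x)^2}{n_0(x)^2+n_1(x)^2}&\text{if $x$ is frequent},\\[2mm]0&\text{otherwise.}\end{cases}
\]
If $\Lambda'\ge2$, we instead use the majority label on frequent points, breaking ties toward $0$. Define
\[
\Gamma_f(h,S)=\sum_{i:\,y_i=f(x_i)}\ell_i(h)\;-\;\alpha\,\bigl|\{i:y_i\ne f(x_i)\}\bigr|.
\]
On input $S$, the learner $A_f$ returns $f$ if $\Gamma_f(g_S,S)\ge\xi n$, and returns $g_S$ otherwise.

\subsection{Proof of part (1): $A_f$ tolerates malicious noise}

Fix $\cD$ and a hypothesis $h$ with $\error_\cD(h,f)>\eps$. Let $W_i=-\alpha$ if example $i$ is handed to the adversary, and let $W_i=|h(x_i)-f(x_i)|$ otherwise. Whatever the adversary does, $\Gamma_f(h,S)\ge\sum_iW_i$. The $W_i$ are i.i.d., lie in $[-\alpha,1]$, and have mean greater than $2\xi$. Hence
\[
\Pr[\Gamma_f(h,S)<\xi n]\le\exp\bigl(-2\xi^2n/(\Lambda')^2\bigr).
\]
There are fewer than $d$ frequent points, so at most $(2^d(n+1)^2)^d$ hypotheses can occur as defaults. The learner fails only if one of these has error above $\eps$ and $\Gamma_f$-value below $\xi n$. For large enough $C$, a union bound proves (1).

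\subsection{Proof of part (2): a reduction sees only the default}

Put $q=\alpha/\Lambda'\in(0,1)$ and $\beta=\min\{1/2,\Lambda'\zeta\}$.

\begin{claim}\label{claim:locked}
Let $f$ be random with independent values, and suppose that $\Pr[f(x)=1]\le q$ for all but one $x$. For every fixed list $S$ of $n$ examples, $\Pr[\Gamma_f(g_S,S)\ge\xi n]\le2^{-\Omega(d)}$.
\end{claim}

\begin{proof}
Write $\Gamma_f(g_S,S)=\sum_x\Gamma_x$, where $\Gamma_x$ is the contribution of the examples at $x$. Abbreviate $n_y=n_y(x)$.

If $x$ is frequent and $f(x)=1$, then
\[
\Gamma_x=n_0\left(\frac{n_0n_1}{n_0^2+n_1^2}-\alpha\right)\le0 .
\]
The case $f(x)=0$ is symmetric. Under the majority rule, the loss on correctly labeled examples at $x$ is at most the number of wrongly labeled ones. There $\alpha\ge1$, so again $\Gamma_x\le0$.

If $x$ is not frequent, then $\Gamma_x\le n_1$ when $f(x)=1$, and $\Gamma_x=-\alpha n_1$ when $f(x)=0$. So $\Gamma_x\le n_1(\Lambda'f(x)-\alpha)$. The exceptional point contributes at most $n/d$, which is at most $\xi n/2$ for large $d$. For the other points, these upper bounds are independent, have nonpositive means, and lie in intervals of length $\Lambda'n_1(x)$. The sum of $n_1(x)^2$ over points that are not frequent is at most $n^2/d$. Hoeffding's inequality bounds the probability in the claim by $\exp(-\xi^2d/(2(\Lambda')^2))$.
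\end{proof}

\noindent{\bf The hard instance.}
Choose the values of $f$ independently from $\Ber(q)$. Let $\cD$ put mass $\beta$ uniformly on $f^{-1}(1)$ and mass $1-\beta$ uniformly on $f^{-1}(0)$. (If $f$ is constant, which has probability $o(1)$, use any distribution and adversary.)

The adversary selects each positive example independently with probability $1-q=1/\Lambda'$. It replaces that example by $(x',1)$, with $x'$ uniform in $f^{-1}(0)$. Each index is thus selected independently with probability $\beta/\Lambda'\le\zeta$. The adversary also adds unselected indices to $Z$, independently and without changing their examples, to bring this probability up to exactly $\zeta$. Then $|Z|\sim\Bin(m,\zeta)$, where $m=2^{o(d)}$ is the sample size.

Here is an equivalent description. Independently of $f$, draw $b_0\sim\Ber(\beta)$, and for each $i\in[m]$ draw $y_i\sim\Ber(\beta)$ and then $b_i\sim\Ber(qy_i)$. For $i=0,\dots,m$, draw $x_i$ uniformly from $f^{-1}(b_i)$. The reduction receives the sample $((x_i,y_i))_{i\in[m]}$ and the test point $x_0$.

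\noindent{\bf An idealized experiment.}
Draw the bits $y_i$ and $b_i$ as above. Independently, choose $x_0,\dots,x_m$ to be uniformly random distinct points. Set $f(x_i)=b_i$, and draw all other values of $f$ independently from $\Ber(q)$.

We show that the two experiments are at total variation distance $o(1)$. Write $q_1=q$ and $q_0=1-q$, and let $P(f)=\prod_xq_{f(x)}$. Call an outcome \emph{typical} if the $x_i$ are distinct and $|f^{-1}(b)|\ge(1-2^{-d/3})q_b2^d$ for both $b\in\{0,1\}$. By a Chernoff bound and a union bound over collisions, the real outcome is typical with probability $1-o(1)$. Given the bits, a typical outcome with $f(x_i)=b_i$ for all $i$ has probability
\[
P(f)\prod_{i=0}^m\frac1{|f^{-1}(b_i)|}\ \text{ in the real experiment, and at least }\ P(f)\prod_{i=0}^m\frac1{q_{b_i}2^d}\ \text{ in the idealized one.}
\]
The second quantity is at least $(1-2^{-d/3})^{m+1}=1-o(1)$ times the first, as required.

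\noindent{\bf The end of the argument.}
In the idealized experiment, condition on the received sample, the test point, and the reduction's coins. The values of $f$ remain independent. We have $f(x_0)\sim\Ber(\beta)$, and every other value equals $1$ with probability $q$ or $0$.

Imagine answering every call $S$ with $g_S$. These answers do not depend on $f$, so this run makes a fixed sequence of $2^{o(d)}$ calls and a fixed prediction. (We stop it if it exceeds the cost bound.) The prediction is wrong with probability at least $\min\{\beta,1-\beta\}=\beta$. By Claim~\ref{claim:locked} and a union bound, with probability $1-o(1)$ the learner $A_f$ returns $g_S$ on all of these calls, and then the true run coincides with the imagined one.

So the expected error is at least $\beta-o(1)$ in the idealized experiment, and hence in the real one. Some fixed $f$ attains this bound.\qed

\end{document}
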